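\documentclass[11pt]{article}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\joint}{\textsl{JointExp}}
\newcommand{\algo}{\textsl{FastJointExp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}

\title{Joint Differentially Private Quantiles in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \joint{} mechanism of Gillenwater, Joseph, and Kulesza releases $m$ quantiles of $n$ data points with one call to the exponential mechanism. Their sampler takes time $O(mn\log(n)+m^2n)$ and space $O(m^2n)$. We sample exactly the same distribution in space $O(n+m)$, and faster. For evenly spaced quantiles, such as deciles or percentiles, the expected time is $O((n+m)\log^3(n+m))$ on every dataset. For arbitrary quantiles the worst-case time is $O(mn\log(2m))$. We also show that the product $mn$ is unavoidable for arbitrary quantiles: under the Strong Exponential Time Hypothesis, no algorithm samples \joint{} in time $O((mn)^{1-c})$ for a constant $c>0$, even to within total variation distance $1/2$.
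\end{abstract}

\section{Introduction}
A table of percentiles is one of the most common ways to publish a distribution of wages, waiting times, or exam results. Each entry of an exact table is somebody's record, so a curator of sensitive data may want to release the table under \emph{differential privacy}~\cite{DMNS06}.

Gillenwater, Joseph, and Kulesza~\cite{GJK21} proposed scoring the whole table at once. Their mechanism, \joint, penalizes a vector of $m$ estimates according to how far the number of data points between consecutive estimates is from its target. The score has sensitivity $2$ for every $m$, so the exponential mechanism~\cite{MT07} can spend the full privacy budget on it. The difficulty is computational. The main theorem of~\cite{GJK21} is that the resulting $\eps$-differentially private distribution can be sampled in time $O(mn\log(n)+m^2n)$ and space $O(m^2n)$. For the percentiles of a million records, the dynamic program behind this theorem stores billions of numbers.

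In this work we determine how much computation \joint{} needs. Linear space always suffices. The time depends on which quantiles are requested: it is nearly linear when they are evenly spaced, and it is essentially $mn$ in general, assuming a standard hypothesis.

\subsection{Contributions}
\begin{enumerate}
\item For arbitrary quantiles, we sample \joint{} exactly in time $O(mn\log(2m))$ and space $O(n+m)$ (Section~\ref{sec:space}, Theorem~\ref{thm:general}). This improves both bounds of~\cite[Theorem 1]{GJK21}.
\item Our main result is that for evenly spaced quantiles, the case used in the experiments of~\cite{GJK21}, the expected time drops to $O((n+m)\log^3(n+m))$ (Section~\ref{sec:time}, Theorem~\ref{thm:even}). The sampler is still exact, still uses linear space, and assumes nothing about the data.
\item For arbitrary quantiles, we rule out time $O((mn)^{1-c})$ under the Strong Exponential Time Hypothesis (SETH), for every polynomial relation between $m$ and $n$ with $m\le n$ (Section~\ref{sec:lower}, Theorem~\ref{thm:lower}). So the first result is conditionally optimal up to a subpolynomial factor, and the second needs some restriction on the quantiles.
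\end{enumerate}
Since the output distribution is unchanged, all privacy and accuracy statements about \joint{} apply to our samplers.

\subsection{Related Work}
To our knowledge, the bounds of~\cite{GJK21} were the best known for sampling \joint. The mechanism has since been used for private boxplots~\cite{RD24}, and Lalanne et al.~\cite{LGGGG22} study it on data with ties and reuse its dynamic program. A joint exponential mechanism for top-$k$ selection~\cite{GJMR22} was accelerated by pruning~\cite{WZ24}, but its score has a different structure.

Another line of work replaces \joint{} by other mechanisms. Kaplan, Schnapp, and Stemmer~\cite{KSS22} give a fast recursive mechanism whose maximum rank error is polylogarithmic in $m$, and Imola et al.~\cite{IBKARP25} reduce the error further for well-separated quantiles. For large $m$ these rank error guarantees are better than the one known for \joint. Those mechanisms sample different distributions. Our results concern the cost of \joint{} itself, and we claim no new accuracy bound.

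We use several existing ideas. The recursion follows Hirschberg~\cite{H75} and is a form of probabilistic divide-and-conquer~\cite{AD16}. Filtering was used to speed up forward-backward computations in~\cite{FHK03}. Making the number of points random and tuning its mean is Boltzmann sampling~\cite{DFLS04}, whose counterpart in optimization is the Lagrangian method for $k$-link paths in Monge graphs~\cite{AST94}. The work closest to our second result is that of Jain, Perkins, Sah, and Sawhney~\cite{JPSS22}. They count and sample matchings and independent sets of a given size by Fourier analysis, and they bound high frequencies with a conditioning argument of Dobrushin and Tirozzi~\cite{DT77}. We follow this outline. Their argument relies on bounded degrees, while our weights can be arbitrarily uneven and our interactions have unbounded range. We replace locality with a bound on the influence of boundary conditions (Lemma~\ref{lem:sandwich}), which we derive from Karlin's total positivity~\cite{K68}. Obtaining exact samples from approximate probabilities, by refining only when a comparison is close, is also classical~\cite{D86}.

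Finally, our lower bound follows the reductions from orthogonal vectors to sequence alignment~\cite{BI15,ABV15,BK15}, from which we take the idea of capping the cost of a pair of vectors with a default gadget. Because we reduce to sampling, we must also control the number of nearly optimal alignments.

\section{Preliminaries}
\begin{definition}[Dwork, McSherry, Nissim, and Smith~\cite{DMNS06}]
A randomized algorithm $\mathcal A$ is \emph{$\eps$-differentially private} if $\P[\mathcal A(X)\in O]\le e^{\eps}\,\P[\mathcal A(X')\in O]$ for every output event $O$ and all datasets $X,X'$ of size $n$ that differ in one element.
\end{definition}

As in~\cite{GJK21}, the input consists of bounds $a<b$, sorted data $a\le x_1\le\dots\le x_n\le b$, and quantiles $0\le q_1<\dots<q_m\le1$. Put $x_0=a$, $x_{n+1}=b$, $q_0=0$, and $q_{m+1}=1$. For $0\le i\le n$, \emph{cell} $i$ is $[x_i,x_{i+1})$. Its length $\tau_i=x_{i+1}-x_i$ may be zero. The \emph{targets} $n_j=(q_j-q_{j-1})n$ sum to $n$. Let $\lambda=\eps/4$.

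\begin{definition}[\cite{GJK21}]
\joint{} outputs $a\le o_1\le\dots\le o_m\le b$ with density proportional to
\[
\exp\Big(-\lambda\sum_{j=1}^{m+1}\big|\,\#\{i\in[n]: o_{j-1}\le x_i<o_j\}-n_j\big|\Big),
\]
where $o_0=a$ and $o_{m+1}=b+1$.
\end{definition}

For a sequence $s$ of cells, let $\gamma(s)$ be the product of the factorials of the multiplicities in $s$.

\begin{lemma}[Lemmas 3--5 of~\cite{GJK21}]\label{lem:gjk}
\joint{} is $\eps$-differentially private. To sample it, one may draw a nondecreasing sequence of cells $s=(i_1,\dots,i_m)$ with probability proportional to
\begin{equation}\label{eq:target}
\frac1{\gamma(s)}\prod_{j=1}^{m+1}e^{-\lambda|i_j-i_{j-1}-n_j|}\prod_{j=1}^m\tau_{i_j},\qquad i_0=0,\quad i_{m+1}=n,
\end{equation}
then draw an independent uniform point from each cell $i_j$, and sort these points.
\end{lemma}

As in~\cite{GJK21}, our upper bounds count operations on exact numbers. Arithmetic, comparisons, real and complex exponentials, logarithms, and uniform draws from $[0,1)$ take unit time, and a number takes unit space. A convolution of length $k$ then takes time $O(k\log(2k))$ and space $O(k)$ by the FFT. Privacy refers to the output, not to the running time.

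We also need standard facts about log-concave distributions. Appendix~\ref{app:bridges} includes a proof.

\begin{lemma}\label{lem:lc}
There is an absolute constant $C_0$ with the following property. Let $N$ be a nonnegative integer random variable with a log-concave mass function, mean $\mu$, and standard deviation $\sigma$. Then $\sigma\le C_0(1+\mu)$, and for all integers $j$, all $0<|\theta|\le\pi$, and all $L\ge1$,
\[
\P[N=j]\le\frac{C_0}{1+\sigma},\qquad
|\E e^{\ii\theta N}|\le\frac{C_0}{|\theta|(1+\sigma)},\qquad
\P[|N-\mu|\ge C_0(1+\sigma)L]\le e^{-L}.
\]
\end{lemma}

\section{\algo}
Our sampler, \algo, is built in three steps. Section~\ref{sec:rec} reduces sampling from~\eqref{eq:target} to sampling three integers that split the problem in two. Section~\ref{sec:space} samples these integers in linear space for arbitrary quantiles. Section~\ref{sec:time} samples them in near-linear time for evenly spaced quantiles.

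\subsection{Recursive Solution}\label{sec:rec}
A \emph{subproblem} consists of cells $\ell,\dots,r$, real boundary ranks $\alpha\le\ell$ and $\beta\ge r$, a number of points $k$, and targets $\nu_1,\dots,\nu_{k+1}$. Its width is $w=r-\ell+1$. Write $\phi_j(t)=e^{-\lambda|t-\nu_j|}$. The task is to sample $s=(i_1,\dots,i_k)$ with $\ell\le i_1\le\dots\le i_k\le r$ in proportion to its \emph{weight}
\begin{equation}\label{eq:weight}
\frac1{\gamma(s)}\prod_{j=1}^{k+1}\phi_j(i_j-i_{j-1})\prod_{j=1}^k\tau_{i_j},\qquad i_0=\alpha,\quad i_{k+1}=\beta.
\end{equation}
The root subproblem is~\eqref{eq:target}.

Suppose $k\ge1$ and $w\ge2$, and let $c=\lfloor(\ell+r)/2\rfloor$. Let $Y$ be the first occupied cell to the right of $c$, with $Y=\infty$ if there is none. When $Y$ is finite, let $J$ be the number of points in cells $\ell,\dots,c$ and let $T\ge1$ be the number of points in cell $Y$. We call $(Y,J,T)$ the \emph{pivot}. Algorithm~\ref{alg} samples the pivot and recurses on both sides of it.

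\begin{algorithm}[ht]
\caption{Recursive step of \algo}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} cells $\ell,\dots,r$, boundary ranks $\alpha,\beta$, targets $\nu_1,\dots,\nu_{k+1}$
\STATE If $k=0$, stop. If $\ell=r$, emit $k$ copies of $\ell$ and stop
\STATE Set $c=\lfloor(\ell+r)/2\rfloor$ and sample the pivot from its marginal under~\eqref{eq:weight}
\IF{$Y=\infty$}
\STATE Recurse on cells $\ell,\dots,c$ with the same boundary ranks and targets
\ELSE
\STATE Recurse on cells $\ell,\dots,c$, boundary ranks $\alpha,Y$, targets $\nu_1,\dots,\nu_{J+1}$
\STATE Emit $T$ copies of $Y$
\STATE Recurse on cells $Y+1,\dots,r$, boundary ranks $Y,\beta$, targets $\nu_{J+T+1},\dots,\nu_{k+1}$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rec}
Started at the root, Algorithm~\ref{alg} samples from~\eqref{eq:target}. The subproblems at depth $d$ have disjoint ranges of width at most $\lceil(n+1)/2^d\rceil$, and they contain at most $m$ points in total.
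\end{lemma}
\begin{proof}
Fix a pivot with $Y$ finite. The points before, in, and after cell $Y$ occupy disjoint sets of cells, so $\gamma$ factors over these three groups. Hence~\eqref{eq:weight} is a constant times the product of the weights in the two recursive calls. Conditioning on $Y=\infty$ just removes the cells after $c$. Correctness follows by induction on the width. Each call divides its points among disjoint ranges of width at most $\lceil w/2\rceil$, which gives the second claim.
\end{proof}

\subsection{Linear Space Improvement}\label{sec:space}
The dynamic program of~\cite{GJK21} advances one quantile at a time. Ours advances one cell at a time. In this order, repeated cells can be handled by a single convolution, and quantile $j$ needs to remember only about $n_j$ earlier cells. The second point rests on the following filter.

\begin{lemma}\label{lem:filter}
Let $\nu\ge0$ and suppose numbers $A(\ell),A(\ell+1),\dots$ arrive in order. We can maintain $\sum_{\ell\le i'<i}A(i')e^{-\lambda|i-i'-\nu|}$, as $i$ increases, in time $O(1)$ per step and space $O(1+\nu)$.
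\end{lemma}
\begin{proof}
Keep one sum for the terms with $i-i'\le\nu$ and one for the rest, and keep the terms of the first sum in a queue. When $i$ increases, one term arrives and at most one moves from the first sum to the second. We handle these two terms individually. All other terms of the first sum are multiplied by $e^{\lambda}$, and all other terms of the second by $e^{-\lambda}$.
\end{proof}

\begin{lemma}\label{lem:exact}
The distributions of $Y$, of $J$ given a value of $Y$, and of $T$ given values of $Y$ and $J$ can each be computed in time $O(wk\log(2k))$ and space $O(w+k+\sum_j\nu_j)$.
\end{lemma}
\begin{proof}
Give a prefix $s=(i_1,\dots,i_j)$ the weight $\gamma(s)^{-1}\prod_{p\le j}\phi_p(i_p-i_{p-1})\tau_{i_p}$. Let $A_j(i)$ be the total weight of prefixes with $i_j=i$, and define
\[
B_1(i)=\phi_1(i-\alpha),\qquad B_j(i)=\sum_{\ell\le i'<i}A_{j-1}(i')\phi_j(i-i')\quad(j\ge2).
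\]
Let $\rho_j=\prod_{p\le j}\phi_p(0)$. Grouping prefixes by the first index $p\ge1$ with $i_p=i$ gives
\begin{equation}\label{eq:conv}
\frac{A_j(i)}{\rho_j}=\sum_{p=1}^j\frac{B_p(i)}{\rho_p}\cdot\frac{\tau_i^{\,j-p+1}}{(j-p+1)!}.
\end{equation}
We sweep over $i$ from left to right with one filter for each $j\ge2$. The filters supply the vector $(B_j(i))_j$. One convolution~\eqref{eq:conv} turns it into $(A_j(i))_j$, which we feed back to the filters. The sweep takes time $O(wk\log(2k))$ and space $O(k+\sum_j\nu_j)$.

The mirror-image sweep, from right to left, produces $A'_j(i)$ and $B'_j(i)$. Here $A'_j(i)$ is the sum of $\gamma(s)^{-1}\prod_{p=j}^k\tau_{i_p}\phi_{p+1}(i_{p+1}-i_p)$ over suffixes $s=(i_j,\dots,i_k)$ with $i_j=i$, and
\[
B'_k(i)=\phi_{k+1}(\beta-i),\qquad B'_j(i)=\sum_{i<i'\le r}\phi_{j+1}(i'-i)A'_{j+1}(i')\quad(j<k).
\]
To join the two sweeps, define for $y>c$
\[
H_0(y)=\phi_1(y-\alpha),\qquad H_j(y)=\sum_{i=\ell}^cA_j(i)\phi_{j+1}(y-i)\quad(1\le j\le k).
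\]
The event $Y=\infty$ has weight $H_k(\beta)$, which we accumulate during the forward sweep. The events $(Y,J)=(y,j)$ and $(Y,J,T)=(y,j,t)$ have respective weights
\begin{equation}\label{eq:pivot}
H_j(y)A'_{j+1}(y)\qquad\text{and}\qquad
H_j(y)\,\frac{\tau_y^t}{t!}\,\frac{\rho_{j+t}}{\rho_{j+1}}\,B'_{j+t}(y).
\end{equation}

For $1\le j<k$, we obtain $H_j(c+1),H_j(c+2),\dots$ by continuing the filter for $B_{j+1}$ past $c$ with zero input. Once $y-c\ge\nu_{j+1}$, we have $H_j(y+1)=e^{-\lambda}H_j(y)$. So storing the first $O(1+\min\{\nu_{j+1},w\})$ values gives constant-time access to $H_j$ on $c+1,\dots,r$. During the backward sweep we sum the first expression in~\eqref{eq:pivot} over $0\le j<k$, which gives the weight of each value of $Y$. For a given $y$, another backward sweep recovers $(A'_j(y))_j$ and $(B'_j(y))_j$, and~\eqref{eq:pivot} gives the two conditional distributions.
\end{proof}

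\begin{theorem}\label{thm:general}
For all data and all quantiles, \algo{} has the same output distribution as \joint, and so is $\eps$-differentially private. It takes time $O(mn\log(2m))$ and space $O(n+m)$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:gjk} and~\ref{lem:rec} give the output distribution. By Lemmas~\ref{lem:rec} and~\ref{lem:exact}, depth $d$ costs $O(\lceil(n+1)/2^d\rceil\, m\log(2m))$. There are $O(\log(2n))$ depths, so the total is $O(mn\log(2m))$. This also covers the final sort. The targets of any subproblem sum to $O(n)$, so sampling a pivot takes space $O(n+m)$. That space is released before recursing, and a pending call stores $O(1)$ numbers.
\end{proof}

\subsection{Near-Linear Time Improvement}\label{sec:time}
Call the quantiles \emph{evenly spaced} if $m\ge2$, $n_2=\dots=n_m=\nu$, and $n_1,n_{m+1}\le\nu$. Examples are $q_j=\frac{j}{m+1}$, $q_j=\frac{j-1/2}{m}$, and $q_j=\frac{j-1}{m-1}$. If we give the root the boundary ranks $\alpha=n_1-\nu$ and $\beta=n+\nu-n_{m+1}$, we can set every target to $\nu$ without changing~\eqref{eq:target}. The new targets sum to $(m+1)\nu\le3n$. All steps now use the same function $\phi(t)=e^{-\lambda|t-\nu|}$.

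The index $j$ in the dynamic program then serves only to count points. We drop it, let the number of points be random, and recover the count by Fourier inversion. Exact inversion would need a number of frequencies that grows polynomially with $k$. We show that $O(\log^2(n+m))$ frequencies give enough precision, whatever the data.

\begin{definition}
Fix $z>0$. Let $u<v$, let $h\colon[u,v]\to\mathbb R$ be nondecreasing, and let $E\subseteq\mathbb R$ be measurable. The \emph{bridge} from $u$ to $v$ on $E$ is the random finite set $\{y_1<\dots<y_N\}\subseteq E\cap(u,v)$ with density proportional to
\[
z^N\prod_{j=1}^{N+1}\phi\big(h(y_j)-h(y_{j-1})\big),\qquad y_0=u,\quad y_{N+1}=v.
\]
We call $N$ its \emph{size}. Thus $\P[N=k]=Z_kz^k/Z(z)$, where $Z_k$ is the integral of the product over $y_1<\dots<y_k$, $Z_0=\phi(h(v)-h(u))$, and $Z(\zeta)=\sum_kZ_k\zeta^k$.
\end{definition}

Since $Z_k\le(v-u)^k/k!$, the function $Z$ is entire. If $E\cap(u,v)$ has positive measure, all $Z_k$ are positive. Otherwise $N=0$, and we use the same convention when $u=v$.

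The bridge of a subproblem has $u=x_\ell$, $v=x_{r+1}$, $E=(u,v)$, $h(u)=\alpha$, and $h(v)=\beta$. For $u<y<v$, $h(y)$ is the index of the cell containing $y$. The increasing tuples with cell sequence $s$ have volume $\prod_j\tau_{i_j}/\gamma(s)$. So, conditioned on $N=k$, the cells of this bridge have distribution~\eqref{eq:weight}, for any $z$.

Bridges have the following \emph{Markov property}. Reveal all points in a fixed set $F$. The revealed points cut $(u,v)$ into \emph{stretches}, and the unrevealed points form independent bridges on $E\setminus F$, one across each stretch. This holds because the density with respect to a Poisson process factors over the stretches.

\begin{lemma}\label{lem:tp}
The size of a bridge has a log-concave mass function. For fixed $h$, $E$, and $z$, the size is stochastically nondecreasing in $v$ and nonincreasing in $u$.
\end{lemma}

This is a standard total positivity argument~\cite{K68}, given in Appendix~\ref{app:bridges}. It implies that the number of points in an interval depends very little on what happens elsewhere. Write $N(I)$ for the number of points of a bridge in $I$.

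\begin{lemma}\label{lem:sandwich}
Let $I=(u',v')\subseteq(u,v)$. Conditioned on any configuration outside $I$, the variable $N(I)$ is log-concave, and its mean and standard deviation are each within $2$ of their unconditional values.
\end{lemma}
\begin{proof}
Let $N^0$ be the size of the bridge from $u'$ to $v'$ on $E\cap I$. Under the conditioning, the points in $I$ form a bridge on $E\cap I$ from some point at most $u'$ to some point at least $v'$. By Lemma~\ref{lem:tp}, $N(I)$ is log-concave and stochastically at least $N^0$. If $N(I)\ge2$, condition further on the first and last points in $I$. The points between them form a bridge with both endpoints in $I$, whose size is stochastically at most $N^0$. Hence
\[
N^0\preceq N(I)\preceq N^0+2
\]
in the stochastic order. By averaging, this also holds without the conditioning. In either case the quantile coupling gives $0\le N(I)-N^0\le2$. So the mean lies in $[\E N^0,\E N^0+2]$, and the standard deviation is within $1$ of that of $N^0$.
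\end{proof}

We can now show that high frequencies are negligible. A \emph{void event} is the event that a fixed, possibly empty, subinterval of $(u,v)$ contains no point.

\begin{lemma}\label{lem:decay}
There is an absolute constant $C_1$ such that the following holds. If the size of a bridge has standard deviation $\sigma>0$, $\mathcal V$ is a void event, $L\ge1$, and $C_1L/\sigma\le|\theta|\le\pi$, then
\[
\big|\E[e^{\ii\theta N}\one_{\mathcal V}]\big|\le e^{-L}.
\]
\end{lemma}
\begin{proof}
Let $g=\lceil2L\rceil+3\le6L$ and $\sigma_0=\sigma/(2g)$. Then $|\theta|\sigma_0\ge C_1/12$ and $\sigma_0\ge C_1/(12\pi)$. Take $C_1$ large. Then $\sigma_0>2$, and by Lemma~\ref{lem:lc} every log-concave count $N'$ with standard deviation at least $\sigma_0-2$ satisfies
\begin{equation}\label{eq:small}
\P[N'=0]\le\tfrac1{16},\qquad|\E e^{\ii\theta N'}|\le\tfrac14.
\end{equation}

Starting from $u$, choose consecutive intervals $I_1,\dots,I_{2g}$ such that each $N(I_p)$ has standard deviation exactly $\sigma_0$. To see that this is possible, suppose $p<2g$ intervals have been chosen. By the triangle inequality, the count in the remainder of $(u,v)$ has standard deviation at least $\sigma-p\sigma_0\ge\sigma_0$. The standard deviation of $N(I)$ is continuous in the endpoints of $I$, by dominated convergence, so the next interval exists.

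Reveal the points in $F=I_2\cup I_4\cup\dots\cup I_{2g}$. By Lemma~\ref{lem:sandwich} and~\eqref{eq:small}, each of these $g$ intervals is empty with probability at most $1/16$, conditioned on the others. So the probability that at least $g/2$ of them are empty is at most $2^g16^{-g/2}=2^{-g}$.

Now fix revealed points that occupy more than $g/2$ of the intervals. If $I_{2p}$ is occupied, the stretch that ends at its first point contains $I_{2p-1}$. Different values of $p$ give different stretches. The count in such a stretch is log-concave, by the Markov property and Lemma~\ref{lem:tp}. Its variance is at least $(\sigma_0-2)^2$: condition further on everything outside $I_{2p-1}$, and apply Lemma~\ref{lem:sandwich} and the law of total variance. Thus~\eqref{eq:small} applies to more than $g/2$ stretches.

If the interval defining $\mathcal V$ contains a revealed point, then $\one_{\mathcal V}=0$. Otherwise that interval lies in a single stretch. The conditional expectation of $e^{\ii\theta N}\one_{\mathcal V}$ then factors over the stretches, and $\one_{\mathcal V}$ affects only one factor. Its modulus is at most $4^{-(g/2-1)}$. Altogether, $|\E[e^{\ii\theta N}\one_{\mathcal V}]|\le5\cdot2^{-g}\le e^{-L}$.
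\end{proof}

For a bridge whose size has mean $\mu$ and standard deviation $\sigma>0$, let $M$ be the least power of $3$ with $M\ge2C_0(1+\sigma)L$. Let $\Theta$ consist of the frequencies $\theta=2\pi p/M$, for integers $|p|<M/2$, that satisfy $|\theta|<C_1L/\sigma$. For an event $\mathcal V$ and an integer $j$, define the real number
\begin{equation}\label{eq:est}
\mathrm{est}(\mathcal V,j)=\frac{\one[\,|j-\mu|<M/2\,]}{M}\sum_{\theta\in\Theta}e^{-\ii\theta j}\,\E[e^{\ii\theta N}\one_{\mathcal V}].
\end{equation}

\begin{lemma}\label{lem:est}
We have $|\Theta|=O(L^2)$. For every void event $\mathcal V$ and integer $j$,
\[
\big|\mathrm{est}(\mathcal V,j)-\P[\mathcal V,\ N=j]\big|\le2e^{-L}.
\]
\end{lemma}
\begin{proof}
If $\sigma<1$ then $|\Theta|\le M=O(L)$. Otherwise $|\Theta|=O(1+ML/\sigma)=O(L^2)$. By Lemma~\ref{lem:lc}, $\P[|N-\mu|\ge M/2]\le e^{-L}$, which settles the case $|j-\mu|\ge M/2$. In the other case, summing over all $M$ frequencies in~\eqref{eq:est} would give $\P[\mathcal V,\ N\equiv j\bmod M]$. By the same tail bound, this is within $e^{-L}$ of $\P[\mathcal V,\ N=j]$. By Lemma~\ref{lem:decay}, the omitted frequencies contribute at most $e^{-L}$.
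\end{proof}

These additive estimates are useful as long as the event $N=k$ is not too rare. We arrange this through the choice of $z$. The proofs of the next two lemmas are in Appendix~\ref{app:even}.

\begin{lemma}\label{lem:sweep}
For the bridge of a subproblem and any real $\theta$, we can compute $\mu$, $\sigma$, $\E e^{\ii\theta N}$, and all of the numbers $\E[e^{\ii\theta N}\one_{Y=y}]$ in total time $O(w)$.
\end{lemma}

\begin{lemma}\label{lem:tune}
For a subproblem with $k\ge1$ points and positive total weight, we can find in time $O(w\log(2+\lambda\nu k))$ a value of $z$ for which $\mu\le k$ and $\P[N=k]\ge1/(e^2(k+1))$.
\end{lemma}

\begin{theorem}\label{thm:even}
Suppose the quantiles are evenly spaced and $\eps\le(n+m)^{O(1)}$. Then \algo{} can be implemented so that, on every dataset, it takes expected time $O((n+m)\log^3(n+m))$ and space $O(n+m)$. Its output distribution is exactly that of \joint, and so it is $\eps$-differentially private.
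\end{theorem}
\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:even})]
In each subproblem we tune $z$ and estimate the probabilities of the pivot by~\eqref{eq:est}, with $L=O(\log(n+m))$. This takes time $O((w+k)L^2)$. We sample each coordinate of the pivot by comparing a uniform number with cumulative probabilities. The estimates almost always determine the result. When they do not, we compute the exact probabilities by Lemma~\ref{lem:exact} and use the same uniform number. The recursion has logarithmic depth.
\end{proof}

\section{Lower Bound}\label{sec:lower}
We now show that uneven quantiles make the problem harder. In the orthogonal vectors problem, we are given $P$ vectors $\va_i\in\{0,1\}^d$ and $V\ge P$ vectors $\vb_j\in\{0,1\}^d$, and we must decide whether $\langle\va_i,\vb_j\rangle=0$ for some $i$ and $j$. We use the following hypothesis, and SETH, in their versions for bounded-error randomized algorithms.

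\begin{definition}[Bringmann and K\"unnemann~\cite{BK15}]
The \emph{Unbalanced Orthogonal Vectors Hypothesis} (UOVH) states that for all $0<\chi\le1$ and $c>0$, no algorithm solves the instances with $P=\Theta(V^\chi)$ and $d\le V^{o(1)}$ in time $O((PV)^{1-c})$.
\end{definition}

SETH implies UOVH~\cite[Lemma 2.1]{BK15}, by a reduction due to Williams~\cite{W05}.

\begin{lemma}\label{lem:reduction}
Fix $\eps>0$. From an orthogonal vectors instance we can build, in time $V\cdot\mathrm{poly}(d,\log V)$, an input to \joint{} with integer data in $[0,n]$, quantiles that are multiples of $1/n$, and
\[
V\le n\le V\cdot\mathrm{poly}(d,\log V),\qquad P\le m=O(Pd+\log V).
\]
If an orthogonal pair exists, then with probability at least $0.99$ we can recover one from $\lfloor o_1\rfloor,\dots,\lfloor o_m\rfloor$, within the same time bound.
\end{lemma}
\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:lower})]
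Ties in the data let us choose the set of ranks at which estimates may be placed. This set encodes the vectors $\vb_j$, and the targets encode the vectors $\va_i$. The first and last $\log_2V$ quantiles select one of $V$ shifts between the two encodings, all at the same cost. Aligning an orthogonal pair lowers the cost. After we repeat each data point $O(d^2+\log V)$ times, this gain outweighs all other outputs combined.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume UOVH (or SETH), and fix $\eps>0$, $0<\chi\le1$, and $c>0$. No algorithm with expected time $O((mn)^{1-c})$ samples the integer parts of the output of \joint{} to within total variation distance $1/2$ on all inputs with $m=n^{\chi+o(1)}$ and integer data in $[0,n]$.
\end{theorem}
\begin{proof}
For $P=\Theta(V^\chi)$ and $d\le V^{o(1)}$, Lemma~\ref{lem:reduction} gives $n=V^{1+o(1)}$ and $m=V^{\chi+o(1)}$. Run the assumed sampler, stopping it at ten times its expected time bound. If an orthogonal pair exists, we find one with probability at least $0.99-0.5-0.1$, and we can verify it. A constant number of repetitions solves the instance in time $(PV)^{1-c+o(1)}+V^{1+o(1)}$, which contradicts UOVH.
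\end{proof}

The reduction uses only integer arithmetic. So Theorem~\ref{thm:lower} holds on the word RAM under the usual hypothesis, and it holds in the arithmetic model of our upper bounds if UOVH is assumed for that model.

\section{Future Directions}
We have shown that \joint{} can be sampled in linear space, in near-linear time for evenly spaced quantiles, and in conditionally near-optimal time for arbitrary quantiles. Our bounds assume exact arithmetic, and we have not implemented the algorithms. A floating-point version would need care, since both the filter and the FFT subtract numbers of very different sizes. The hard instances of Section~\ref{sec:lower} contain many ties, so they do not settle the complexity for well-separated data. Finally, Lemmas~\ref{lem:tp}--\ref{lem:est} hold for every bounded, positive, log-concave $\phi$. They may help with other exponential mechanisms that score an ordered partition by a convex function of its bin counts.

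\appendix
\section{Full Proofs}

\subsection{Log-Concavity}\label{app:bridges}
\begin{proof}[Proof of Lemma~\ref{lem:lc}]
Let $p$ be the largest value of the mass function, attained at $j_0$, and let $d=\lceil e/p\rceil\le4/p$. Unimodality gives $\P[N=j_0\pm d]\le1/d\le p/e$. Log-concavity then gives
\[
\P[N=j_0+t]\le p\,e^{1-|t|/d}\le p\,e^{1-p|t|/4}\qquad\text{for all integers }t.
\]
Summing, $\E(N-j_0)^2=O(p^{-2})$ and $\P[|N-j_0|\ge t]=O(e^{-pt/4})$. So $1+\sigma$ and $|\mu-j_0|$ are both $O(1/p)$, which bounds the individual probabilities. Chebyshev's inequality puts mass at least $3/4$ on at most $4\sigma+1$ integers. Hence $1/p=O(1+\sigma)$, and the tail bound follows. Markov's inequality puts mass at least $1/2$ on at most $2\mu+1$ integers, so $\sigma=O(1/p)=O(1+\mu)$. Finally, by unimodality,
\[
|1-e^{\ii\theta}|\cdot|\E e^{\ii\theta N}|\le\sum_{j\in\mathbb Z}\big|\P[N=j]-\P[N=j-1]\big|=2p,
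\]
and $|1-e^{\ii\theta}|\ge2|\theta|/\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tp}]
Let $K(x,y)=\one[x<y]\,\phi(h(y)-h(x))$. For $x<x'$ and $y<y'$ we claim that
\[
\Delta(x,x';y,y')=K(x,y)K(x',y')-K(x,y')K(x',y)\ge0.
\]
The second product vanishes unless $x<x'<y<y'$. In that case the arguments of $\phi$ have the same sum in both products, and those in the first product lie between those in the second. The claim follows because $\ln\phi$ is concave.

Fix $u$. Let $F_k(y)$ be the coefficient $Z_k$ of the bridge from $u$ to $y$. With all integrals taken over $E\cap(u,v)$,
\[
F_0(y)=K(u,y),\qquad F_{k+1}(y)=\int F_k(x)K(x,y)\,dx.
\]
For $y<y'$, put $D_k(y,y')=F_k(y)F_{k+1}(y')-F_k(y')F_{k+1}(y)$. Expanding gives
\[
D_0(y,y')=\int\Delta(u,x;y,y')\,dx,\qquad
D_{k+1}(y,y')=\iint_{x<x'}D_k(x,x')\,\Delta(x,x';y,y')\,dx\,dx'.
\]
By induction, $D_k\ge0$. If $E\cap(u,y)$ has positive measure, this says that each ratio $F_{k+1}/F_k$ is at least as large at $y'$ as at $y$. So the size increases in the likelihood ratio order, and therefore stochastically. If the measure is zero, the bridge to $y$ has size zero and the conclusion is immediate. Reflection gives the claim about $u$. Log-concavity follows from
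\[
F_{k+1}(v)^2-F_k(v)F_{k+2}(v)=\int D_k(x,v)K(x,v)\,dx\ge0.\qedhere
\]
\end{proof}

\subsection{Evenly Spaced Quantiles}\label{app:even}
\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Give each point a complex factor $\zeta$. Summed over its number of points, an occupied cell $i$ contributes
\[
g_i=\sum_{t\ge1}\frac{(\zeta\tau_i)^t\phi(0)^{t-1}}{t!}=\frac{e^{\zeta\tau_i\phi(0)}-1}{\phi(0)}.
\]
The total weight $A(i)$ of prefixes ending in cell $i$, and the total weight $A'(i)$ of suffixes starting there, satisfy
\[
A(i)=g_i\Big(\phi(i-\alpha)+\sum_{\ell\le i'<i}A(i')\phi(i-i')\Big),\qquad
A'(i)=g_i\Big(\phi(\beta-i)+\sum_{i<i'\le r}\phi(i'-i)A'(i')\Big).
\]
Moreover $Z(\zeta)=\phi(\beta-\alpha)+\sum_iA(i)\phi(\beta-i)$. For $y>c$, let $H(y)=\phi(y-\alpha)+\sum_{i\le c}A(i)\phi(y-i)$. The configurations with $Y=y$ contribute $H(y)A'(y)$ to $Z(\zeta)$, and those with $Y=\infty$ contribute $H(\beta)$. Lemma~\ref{lem:filter} computes all of these numbers in time $O(w)$. Setting $\zeta=ze^{\ii\theta}$ and dividing by $Z(z)$ gives the required expectations.

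Differentiating the recurrence for $A$ twice in $\zeta$, with one filter for each derivative, gives $Z'(z)$ and $Z''(z)$ in time $O(w)$. Then $\mu=zZ'(z)/Z(z)$ and $\sigma^2=z^2Z''(z)/Z(z)+\mu-\mu^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tune}]
Write $\mu(z)$ and $\P_z$ to show the dependence on $z$. For $t,t'\ge0$,
\[
-\nu\le|t-\nu|+|t'-\nu|-|t+t'-\nu|\le\nu,
\]
by the triangle inequality on the left and convexity on the right. So inserting a point changes the product of the $\phi$ factors by a factor in $[e^{-\lambda\nu},e^{\lambda\nu}]$. Integrating over the new point shows that $(j+1)Z_{j+1}/((v-u)Z_j)$ lies in this range for every $j$. Hence so does $\mu(z)/(z(v-u))$.

The function $\mu(z)$ is continuous and increasing, since its derivative in $\ln z$ is $\sigma^2$. Thus $\mu(z_*)=k$ for a unique $z_*$, and $\ln z_*$ is within $\lambda\nu$ of $\ln(k/(v-u))$. Bisection on $\ln z$ finds $z\in[e^{-1/k}z_*,z_*]$ with $O(\log(2+\lambda\nu k))$ calls to Lemma~\ref{lem:sweep}. In particular $\mu(z)\le k$.

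The derivative of $\ln\P_z[N=k]$ in $\ln z$ is $k-\mu(z)\le k$. So $z_*$ maximizes this probability, and our $z$ loses at most a factor $e$. It remains to bound the maximum from below. Let $z_0=Z_k/Z_{k+1}$. By log-concavity, $Z_jz_0^j\le Z_kz_0^k$ for all $j$. For $z_1=z_0k/(k+1)$, summing a geometric series gives $Z(z_1)\le(k+1)Z_kz_0^k$. Therefore
\[
\P_{z_*}[N=k]\ge\P_{z_1}[N=k]\ge\frac{(k/(k+1))^k}{k+1}\ge\frac1{e(k+1)}.\qedhere
\]
\end{proof}

The next lemma turns estimates into exact samples. Given nonnegative weights with partial sums $0=S_0\le S_1\le\cdots$ and total $S>0$, \emph{inversion} draws a uniform $U\in[0,1)$ and returns the index $i$ with $S_{i-1}\le US<S_i$.

\begin{lemma}\label{lem:lazy}
Suppose there are at most $D$ weights, each known to within $\eta$. Given $U$, in time linear in the number of weights we can either determine the result of inversion or give up. We give up with probability at most $8D^2\eta/S$.
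\end{lemma}
\begin{proof}
The estimates determine $US-S_{i-1}$ and $S_i-US$ to within $2D\eta$ for every $i$. Return $i$ if both estimated differences exceed $2D\eta$, and give up if there is no such $i$. A returned index is correct. The correct index is returned unless $US$ is within $4D\eta$ of an end of the interval $[S_{i-1},S_i)$ that contains it. These values of $US$ have total length at most $8D^2\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:even}]
Let $D=n+m+2$, $L=5\ln D$, and $\eta=4e^{-L}$. Consider a subproblem with $k\ge1$ and $w\ge2$, and choose $z$ by Lemma~\ref{lem:tune}. Since $\nu k\le3n$, this takes time $O(wL)$. Below, $\P$ refers to the bridge of the subproblem. We sample $Y$, $J$, and $T$ in turn by inversion, with the respective weights
\begin{equation}\label{eq:stages}
\P[Y=y,\ N=k],\qquad\P[J=j,\ N=k\mid Y=y],\qquad\P[T=t,\ N=k\mid Y=y,\ J=j].
\end{equation}
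We stop after the first stage if $Y=\infty$. This draws the pivot conditioned on $N=k$, as Algorithm~\ref{alg} requires. Each list in~\eqref{eq:stages} has at most $D$ entries. We now estimate every entry to within $\eta$.

\paragraph{First stage.} For $c\le y\le r$, let $\mathcal V_y$ be the void event that cells $c+1,\dots,y$ are empty. Then $\one_{Y=y}=\one_{\mathcal V_{y-1}}-\one_{\mathcal V_y}$ and $\one_{Y=\infty}=\one_{\mathcal V_r}$. Since~\eqref{eq:est} is linear in the indicator, Lemma~\ref{lem:est} shows that $\mathrm{est}(\{Y=y\},k)$ has error at most $\eta$. By Lemma~\ref{lem:sweep}, computing it for all $y$ takes time $O(wL^2)$.

\paragraph{Second and third stages.} Condition on $Y=y<\infty$, and let $J'$ be the number of points after cell $y$. Then $N=J+T+J'$. The density factors, so these three variables are independent. The variable $J$ is the size of the bridge on cells $\ell,\dots,c$ with boundary ranks $\alpha,y$. The variable $J'$ is the size of the bridge on cells $y+1,\dots,r$ with boundary ranks $y,\beta$. The variable $T$ is Poisson with parameter $z\tau_y\phi(0)$, conditioned to be positive. Write $f_J$, $f_{J'}$, and $f_T$ for their mass functions. The last two lists in~\eqref{eq:stages} are
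\[
f_J(j)\cdot(f_T*f_{J'})(k-j)\qquad\text{and}\qquad f_T(t)\,f_{J'}(k-j-t).
\]
We compute $f_T$ exactly on $\{0,\dots,k\}$. We estimate $f_J$ and $f_{J'}$ there to within $2e^{-L}$ by applying Lemmas~\ref{lem:est} and~\ref{lem:sweep} to their own bridges, with $\mathcal V$ the sure event. (If the cells of one of these bridges have total length zero, its size is zero.) By Lemma~\ref{lem:sandwich}, both means are at most $k+2$. So Lemma~\ref{lem:lc} gives $M=O(kL)$ here, as in the first stage, and repeated tripling finds $M$ in time $O(L)$.

Clip the estimates to $[0,1]$. Convolution with $f_T$ does not increase the maximum error, so both lists have error at most $\eta$. Using one FFT for the convolution, the time is $O((w+k)L^2)$.

\paragraph{Exactness.} In each stage we apply Lemma~\ref{lem:lazy}. If it gives up, we compute the exact distribution for that stage by Lemma~\ref{lem:exact} and apply inversion with the same $U$. The result always equals that of inversion with the exact weights. By Lemmas~\ref{lem:gjk} and~\ref{lem:rec}, the output distribution is that of \joint.

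\paragraph{Time analysis.} Let $\omega$ denote the outcomes of the earlier stages of this subproblem. The total weight in the current stage is $S=\P[N=k\mid\omega]$, and the algorithm reaches $\omega$ with probability $\P[\omega\mid N=k]$. So the expected value of $1/S$ is
\[
\sum_{\omega:\,S>0}\frac{\P[\omega\mid N=k]}{\P[N=k\mid\omega]}\le\frac1{\P[N=k]}\le e^2(k+1).
\]
Each stage therefore gives up with probability at most $8D^2\eta\,e^2(k+1)=O(D^{-2})$. The exact computation costs $O(wk\log(2k))$, so it adds $O(w)$ to the expected time. Thus the pivot takes expected time $O((w+k)L^2)$. By Lemma~\ref{lem:rec}, the sum of $w+k$ over each of the $O(\log(2n))$ depths is $O(n+m)$. The total, including the final sort, is $O((n+m)\log^3(n+m))$.

\paragraph{Space analysis.} We accumulate the sums~\eqref{eq:est} one frequency at a time, in space $O(n+m)$. The exact computation and the recursion also use space $O(n+m)$, as in Theorem~\ref{thm:general}.
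\end{proof}

\subsection{The Reduction}\label{app:lower}
This section proves Lemma~\ref{lem:reduction}. By repeating vectors, we may assume that $V=2^\kappa$ with $\kappa\ge1$. Number the vectors $\va_0,\dots,\va_{P-1}$ and $\vb_0,\dots,\vb_{V-1}$.

\paragraph{From placements to quantiles.}
We will choose integer \emph{ideal positions} $0=p_0<p_1<\dots<p_{m+1}$, a set $\T\subseteq\{1,\dots,p_{m+1}-1\}$ of \emph{allowed positions}, and an integer scale $\Lambda\ge1$. A \emph{placement} is a nondecreasing sequence $t_1,\dots,t_m\in\T$, with $t_0=0$ and $t_{m+1}=p_{m+1}$. Its \emph{deviations} are $\delta_j=t_j-p_j$. Step $j$ costs $|\delta_j-\delta_{j-1}|$, and the cost of the placement is the sum over its $m+1$ steps.

The input to \joint{} is
\[
n=\Lambda p_{m+1},\qquad q_j=p_j/p_{m+1},\qquad[a,b]=[0,|\T|],\qquad x_i=\#\{t\in\T:\Lambda t<i\}.
\]
Then $\tau_i=1$ for $i\in\Lambda\T$ and $\tau_i=0$ otherwise. By~\eqref{eq:target}, \joint{} samples a placement with probability proportional to $\xi^{\mathrm{cost}}/\gamma$, where $\xi=e^{-\lambda\Lambda}$. The integer $\lfloor o_j\rfloor$ is the number of allowed positions below $t_j$, so it determines $t_j$.

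\paragraph{Vector gadgets.}
Set
\[
D=3d+1,\quad G=2d+5,\quad R=2DG,\quad Q=20R,\quad S=7Q,\quad c_*=2R+2d+2.
\]
Encode a vector $\va$ as $\hat\va\in\{0,1\}^D$ by substituting $0\mapsto110$ and $1\mapsto000$ and appending $0$. Encode a vector $\vb$ as $\hat\vb$ by substituting $0\mapsto100$ and $1\mapsto111$ and appending $0$. The default string $\mathbf f$ is $d$ copies of $100$ followed by $1$. The Hamming distance from $\hat\va$ to $\hat\vb$ is $d+2\langle\va,\vb\rangle$, and the distance from $\hat\va$ to $\mathbf f$ is $d+1$. The \emph{comb} of a string $\mathbf s\in\{0,1\}^D$ is
\[
C(\mathbf s)=\{2iG:0\le i\le D\}\cup\{(2i-1)G+s_i:1\le i\le D\}\subseteq[0,R].
\]
The \emph{text} is the union over $e\in\mathbb Z$ of the \emph{periods}
\[
eS+\Big(\{0,\ Q\pm R,\ 5Q\pm R\}\ \cup\ \big(3Q-R+C(\hat\vb_{e\bmod V})\big)\ \cup\ \big(3Q+R+C(\mathbf f)\big)\Big).
\]
The \emph{block} of $\va$ is the set of ideal positions
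\[
\{0,\ Q,\ 5Q,\ 7Q\}\cup\big(3Q+C(\hat\va)\big).
\]
It has $2D+4$ steps. We call the positions $Q$ and $5Q$ its \emph{guards}. A \emph{match} assigns a text point to each position of the block, and its cost is the sum of the costs of these steps.

Each period has two \emph{regular} matches. Both send the ends of the block to $eS$ and $(e+1)S$. The \emph{left} match sends the guards to $eS+Q-R$ and $eS+5Q-R$, and sends the comb point by point to the left comb of the period. The \emph{right} match uses $+R$ and the right comb. Each costs $2R$ plus twice the Hamming distance between the matched strings. So the right match costs $c_*$, and the left match costs $c_*-2+4\langle\va,\vb_{e\bmod V}\rangle$.

\begin{lemma}\label{lem:regular}
Every match of cost at most $c_*$ is regular.
\end{lemma}
\begin{proof}
Round all positions to the nearest multiple of $Q$. Text points move by at most $2R$, and in units of $Q$ they round to $0$, $1$, $3$, or $5$ modulo $7$. Block positions move by at most $R$, and their rounded steps are $1,2,0,\dots,0,2,2$. If a rounded step of the match differs from that of the block, it costs at least $Q-6R>c_*$. So the rounded steps agree. Among the four residues, a step of $1$ is possible only from $0$. Hence the match starts at some $eS$, which we take as the origin, and it ends at $S$. The guards have deviations $\pm R$, and the comb is sent into the union of the two combs of this period.

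The first and last steps cost $R$ each, so the other steps cost at most $2d+2$ in total. A step within the comb of the block has ideal length in $[G-1,G+1]$. Unless it is sent to consecutive points of one text comb, in order, its actual length is at most $0$ or at least $2G-1$. It would then cost at least $G-2>2d+2$. So the comb is matched point by point with one of the two text combs, and its two ends have the same deviation $\pm R$. Both guards have this deviation too, since a change of sign would cost $2R>2d+2$.
\end{proof}

Call a match a \emph{witness} if it is a left match of two orthogonal vectors. Fix the first point of a match. By Lemma~\ref{lem:regular}, at most one non-witness match from this point costs $c_*$, and all others cost more. A match is determined by its first point and its vector of deviation changes in $\mathbb Z^{2D+4}$. Since $\sum_{t\in\mathbb Z}2^{-|t|}=3$, at most $3^{2D+4}2^{t}$ of these vectors have $\ell_1$ norm $t$. We choose $\Lambda=O(d^2+\log V)$, with a constant depending on $\eps$, so that
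\begin{equation}\label{eq:xi}
\xi\le\min\Big\{\frac1{P\,3^{2D+4}\,2^{c_*+2}},\ \frac1{16m^2},\ \frac1{100V^2}\Big\},
\end{equation}
where $m=2\kappa+1+P(2D+4)$. Then, for any fixed first point,
\begin{equation}\label{eq:row}
\sum_{\text{non-witness matches}}\xi^{\mathrm{cost}}\le\xi^{c_*}+3^{2D+4}\sum_{t>c_*}(2\xi)^t\le\Big(1+\frac1P\Big)\xi^{c_*}.
\end{equation}

\paragraph{Selecting a shift.}
Let $U=S/2$, $\Phi=2(V-1)U+Pc_*$, and $p^\circ=3\Phi(\kappa+1)$. The ideal and allowed positions are as follows.
\begin{enumerate}
\item For $1\le j\le\kappa$, the $j$th \emph{opening} point has ideal position $3\Phi j$. Its \emph{window} consists of the positions within distance $\Phi$ of this one. A position in the window is allowed if its deviation is an odd multiple of $2^{\kappa-j}U$.
\item For $0\le i<P$, the block of $\va_i$ is translated by $p^\circ+iS$, so consecutive blocks share an end. All of these points have the window $[p^\circ-\Phi,\ p^\circ+PS+\Phi]$. In this window the allowed positions are those of the text translated by $p^\circ+U$.
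\item For $1\le j\le\kappa$, the $j$th \emph{closing} point has ideal position $p^\circ+PS+3\Phi j$ and a window of radius $\Phi$. A position in the window is allowed if its deviation is an odd multiple of $2^{j-1}U$.
\end{enumerate}
Finally, $p_{m+1}=2p^\circ+PS$. The windows are disjoint, and no position outside them is allowed. There are $m$ points, and $V\le p_{m+1}=O(Vd^2\log V)$. This gives the claimed sizes and construction time.

\paragraph{An orthogonal pair gives a cheap placement.}
Suppose $\langle\va_i,\vb_{i'}\rangle=0$. Choose an integer $-V/2\le e<V/2$ with $i+e\equiv i'\pmod V$. The odd integer $2e+1$ has absolute value less than $2^\kappa$, so it equals $\sum_{j=1}^\kappa\pm2^{\kappa-j}$ for some choice of signs. The $j$th partial sum is an odd multiple of $2^{\kappa-j}$. Give the opening points deviations equal to $U$ times these partial sums, and give the closing points the same deviations in reverse order. Give the ends of all blocks the deviation $(2e+1)U=U+eS$. This aligns block $i$ with period $i+e$. Use the left match for block $i$ and right matches for all other blocks.

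The total cost is $2(V-1)U+Pc_*-2=\Phi-2$. In particular all deviations are less than $\Phi$ in absolute value, so every point is allowed. The placement is strictly increasing, so $\gamma=1$ and its weight is $\xi^{\Phi-2}$.

\paragraph{Placements without a witness have little weight.}
In both of the following bounds we drop the factor $1/\gamma\le1$ and the ordering constraint.

First consider placements of cost at least $2\Phi$. For these, $\xi^{\mathrm{cost}}\le\xi^\Phi\,\xi^{\mathrm{cost}/2}$. A placement is determined by its first $m$ deviation changes, so by~\eqref{eq:xi} their total weight is at most
\[
\xi^\Phi\Big(\sum_{t\in\mathbb Z}\xi^{|t|/2}\Big)^m\le\xi^\Phi(1+1/m)^m\le3\xi^\Phi.
\]

Any other placement has $|\delta_j|<\Phi$ for all $j$, because $\delta_0=\delta_{m+1}=0$. So each point lies in its own window. The step into the $j$th opening point takes the deviation from an even to an odd multiple of $2^{\kappa-j}U$, and it therefore costs at least $2^{\kappa-j}U$. Similarly, the step out of the $j$th closing point costs at least $2^{j-1}U$. The step into the first block and the step out of the last block cost at least $0$. These $2\kappa+2$ lower bounds sum to $2(V-1)U$.

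If a step from a fixed position must cost at least $t$, then the sum of $\xi^{\mathrm{cost}}$ over its destinations is at most $2\xi^t/(1-\xi)\le4\xi^t$. Sum out the points from last to first, using this bound for the $2\kappa+2$ steps above and~\eqref{eq:row} for the blocks. The placements of cost less than $2\Phi$ in which no block is a witness have total weight at most
\[
4^{2\kappa+2}\,\xi^{2(V-1)U}\,(1+1/P)^P\,\xi^{Pc_*}\le48V^4\xi^\Phi.
\]

If an orthogonal pair exists, the total weight of all placements is at least $\xi^{\Phi-2}$. So the probability that the sampled placement contains no witness is at most $51V^4\xi^2$, which is below $0.01$ by~\eqref{eq:xi}. To recover a pair, we test each $\va_i$ against the vector of the period, if any, in which its block starts. This proves Lemma~\ref{lem:reduction}.\qed

\end{document}
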